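# Sharp Asymptotic Limits for Learning Shared and Individual Source Distributions in Multi-View ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy multi-view independent component analysis (ICA), each view linearly mixes shared and individual sources that have been corrupted by Gaussian noise. Pandeva and Forré proved that the source distributions are identifiable. We determine how well they can be learned from $N$ samples. We assume fixed dimensions, at least one shared source, bounded sixth moments, and unknown noise levels $\sigma_d$ in a compact subinterval of $(0,\infty)$.

With three or more views, the minimax Wasserstein-1 error for the source distributions of view $d$ is $(\pi/2+o(1))\,\sigma_d/\sqrt{\log N}$, even if individual sources are arbitrarily dependent across views. For the shared sources, $\sigma_d$ is replaced by $(\sum_d\sigma_d^{-2})^{-1/2}$ and two views suffice, provided that the canonical correlations between individual sources of different views stay away from one. Knowing the mixing matrices and noise levels would not improve either limit, although the mixing matrices have no uniformly consistent estimator. With two views and possibly unequal noise levels, the individual source distributions are identifiable but cannot be estimated uniformly at any rate.

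## 1 Introduction

ICA explains an observed vector as a linear mixture of independent signals. Its classical guarantee is that non-Gaussian sources determine the mixing matrix up to scale and order [Comon, 1994]. Under Gaussian noise of unknown size, the mixing matrix remains identifiable but the source distributions do not, because Gaussian variance can be moved between a source and its noise [Davies, 2004].

Pandeva and Forré [2023] showed that a second view removes this ambiguity. In their model, ShIndICA, some sources appear in all views and the others in one view only. The shared sources calibrate the noise, which then identifies the distribution of every source. Their theorem concerns the population distribution of the data, and they leave dependence between the sources of different views to future work.

**Summary.** We ask how far this theorem can be turned into a statistical guarantee. Its conclusions behave very differently. The mixing matrices cannot be learned uniformly, because the sources may be nearly Gaussian. With enough views the source distributions can be, and we find their exact asymptotic minimax error. The lower bound comes from two interlaced lattice distributions. The upper bound rests on a stability theorem for ICA that needs no lower bound on non-Gaussianity.

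**Contributions.** Under the assumptions of Section 2:

1. We extend identifiability to individual sources that are arbitrarily dependent across views.
2. We prove matching lower and upper bounds for the source distributions, including the constant $\pi/2$. For the shared sources this needs two views and a correlation gap. For all sources of a view it needs three views, or two with equal noise.
3. We construct an example showing that two views with unequal noise do not suffice for the individual sources.
4. We show that learning the mixing matrices takes $\exp(\Theta(\delta^{-2}))$ samples when the sources are only known to be at Wasserstein distance at least $\delta$ from Gaussian.

## 2 Problem Formalization

Fix $D\ge2$ and dimensions $k_1,\dots,k_D\ge2$. We observe $N$ independent copies of

$$\boxed{\,x_d=A_d(\tilde s_d+\epsilon_d),\qquad d=1,\dots,D.\,}\tag{1}$$

Call a variable *standardized* if it has mean zero and variance one. We assume:

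1. $A_d\in\mathbb R^{k_d\times k_d}$ is invertible.
2. $\tilde s_d=(s_0,s_d)$, where $s_0\in\mathbb R^c$ and $c\ge1$. The components of each $\tilde s_d$ are independent, standardized and non-Gaussian.
3. $\epsilon_d\sim\mathcal N(0,\sigma_d^2I)$ with $\sigma_d>0$. The noise vectors are independent of each other and of the collection of all sources.
4. Every source has sixth moment at most $M$, and $\sigma_d\in[\sigma_-,\sigma_+]$. Here $M>15$ and $0<\sigma_-<\sigma_+<\infty$ are fixed.

The Gaussian sixth moment is 15, so Assumption 4 allows nearly Gaussian sources. Let $\mathcal M$ be the class of all such models, with $c$ unknown. It places no condition on the dependence among $s_1,\dots,s_D$. We also use two subclasses:

- $\mathcal M_\eta$, for fixed $\eta\in(0,1]$, requires $\|\operatorname{Cov}(s_d,s_l)\|\le1-\eta$ for all distinct $d,l\ge1$, in operator norm.
- $\mathcal M^{\rm ind}\subset\mathcal M_\eta$ requires $s_0,s_1,\dots,s_D$ to be independent. This is ShIndICA with view-specific noise.

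Write $z_d=\tilde s_d+\epsilon_d$, and let $z_{d,0}$ be its first $c$ coordinates. The stacked vectors are $x$ and $z$, and $A=\operatorname{diag}(A_d)$. We write $\phi$ for characteristic functions, $\gamma=\mathcal N(0,1)$, and $n_\sigma$ for the density of $\mathcal N(0,\sigma^2)$. The letter $g$ denotes a standard Gaussian variable or vector independent of the sources.

Define the pooled noise level and weights by

$$\sigma_0^{-2}=\sum_{d=1}^D\sigma_d^{-2},\qquad w_d=\frac{\sigma_0^2}{\sigma_d^2}.\qquad\text{Then}\quad\sum_dw_dz_{d,0}=s_0+\sigma_0g.\tag{2}$$

The differences $z_{d,0}-z_{l,0}$ are Gaussian. They are independent of this $g$ and of all sources, because $w_d\sigma_d^2$ does not depend on $d$.

## 3 Identifiability Results

We first show that independence across views is not needed for identifiability. The proof is in Appendix A.

**Theorem 3.1.** *Let $D\ge2$. Suppose two models satisfying Assumptions 1–3, the second marked by primes, give the same distribution of $x$. Then there are signed permutation matrices $Q_d$ such that*

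$$A_d=A_d'Q_d,\qquad\sigma_d=\sigma_d',\qquad(\tilde s_1',\dots,\tilde s_D')\sim(Q_1\tilde s_1,\dots,Q_D\tilde s_D).$$

In particular, the number of sources common to all views, up to sign, is identifiable. It equals $c$ unless an individual source is itself common to all views.

With three views, covariances alone determine the noise levels. With two, the proof also uses the non-Gaussianity of a shared source. The next section shows that this difference matters for estimation.

## 4 Minimax Results

Let $\boldsymbol\mu_0$ list the distributions of the $c$ shared sources. For $d\ge1$, let $\boldsymbol\mu_d$ list those of all $k_d$ sources of view $d$. We compare distributions by $W_1(\mu,\nu)=\int|F_\mu-F_\nu|$, where $F$ denotes the distribution function. We compare lists by

$$L(\boldsymbol\mu,\boldsymbol\nu)=1\wedge\min_{\text{permutations }p,\ \text{signs}}\ \max_jW_1(\mu_j,\pm\nu_{p(j)}).$$

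Here $-\nu$ is the reflection of $\nu$, and $L=1$ for lists of different lengths. For a class $\mathcal C$ and $d=0,\dots,D$, define

$$R_d(N,\mathcal C)=\inf_{\hat{\boldsymbol\mu}}\ \sup_{\text{models in }\mathcal C}\ \sigma_d^{-1}\,\mathbb E\,L(\hat{\boldsymbol\mu},\boldsymbol\mu_d),$$

where the infimum is over all estimators.

**Theorem 4.1.** *Under Assumptions 1–4, the following hold as $N\to\infty$.*

1. *For $D\ge2$ and $\mathcal C\in\{\mathcal M^{\rm ind},\mathcal M_\eta\}$,*
$$\sqrt{\log N}\;R_0(N,\mathcal C)\to\pi/2.$$
2. *For $D\ge3$, $d\ge1$ and $\mathcal C\in\{\mathcal M^{\rm ind},\mathcal M_\eta,\mathcal M\}$,*
$$\sqrt{\log N}\;R_d(N,\mathcal C)\to\pi/2.$$
*The same holds for $D=2$ if the class is restricted to $\sigma_1=\sigma_2$.*
3. *For $D=2$ without that restriction, $\liminf_NR_d(N,\mathcal M^{\rm ind})>0$ for $d=1,2$. Moreover, $\sigma_1$ and $\sigma_2$ have no uniformly consistent estimators.*

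The lower bounds in parts 1 and 2 use two models that differ in a single source distribution. They therefore also hold when $A_d$, $\sigma_d$ and $c$ are known. They do not come from near-Gaussianity: the unknown distribution can be confined to any fixed $W_1$-ball around any standardized distribution with sixth moment below $M$.

With a common noise level $\sigma$, the leading error for shared sources is $\frac\pi2\sigma/\sqrt{\log N^D}$. Seeing a source in $D$ views is thus worth raising the sample size to the power $D$.

For the mixing matrices, let $\mathcal C(\delta)$ consist of the models in $\mathcal C$ in which every source distribution satisfies $W_1(\mu,\gamma)\ge\delta$. Call $\hat A_d$ *consistent* if the distance from $\hat A_d^{-1}A_d$ to the signed permutation matrices tends to zero in probability.

**Theorem 4.2.** *Let $D\ge2$ and $\delta_N=r/\sqrt{\log N}$, under Assumptions 1–4.*

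1. *There is $r_0>0$ such that, for $r\le r_0$, no estimator of $A_d$ is uniformly consistent on $\mathcal M^{\rm ind}(\delta_N)$.*
2. *For $r>\pi\sigma_+/2$, all $A_d$ and $\sigma_d$ have estimators that are uniformly consistent on $\mathcal M_\eta(\delta_N)$.*

The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

## 5 Estimation Procedure

We first fit a model and then smooth its source distributions.

**Fitting.** Let $\psi(v)=e^{iv}-1-iv+v^2/2$. For random vectors with finite third moments, define the pseudometric

$$\rho(y,y')=\|\mathbb Eyy^\top-\mathbb Ey'y'^\top\|+\sup_{t\ne0}\frac{|\mathbb E\psi(t^\top y)-\mathbb E\psi(t^\top y')|}{|t|^3}.$$

For large $N$, set

$$\tau=\frac{\log^2N}{\sqrt N},\qquad\Lambda=e^{\sqrt{\log N}},\qquad T(\sigma)=\frac1\sigma\sqrt{2\log\frac1{\Lambda^2\tau}}\sim\frac{\sqrt{\log N}}\sigma.$$

Let $\hat x$ follow the empirical distribution of the sample. Choose a model in the class, marked by primes, with $\rho(A'^{-1}\hat x,z')\le\tau$.

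To make the choice measurable, take the first such model in a fixed countable subset of the class. For each $c$, this subset should be dense with respect to $A$, the noise levels, and the Wasserstein-3 distance on the joint source distribution. If no model fits, return any output.

**Smoothing.** Let $\kappa$ be the classical extremal function of Theorem C.1, and let $F_0=1_{[0,\infty)}$. For a standardized distribution $\nu$, put

$$S_T\nu(v)=F_\nu(v)+\int\kappa(T(v-u))\,\nu(du).$$

Let $\nu^T$ be the probability distribution with quantile function

$$q(p)=\int\big(F_0(v)-1\{S_T\nu(v)>p\}\big)\,dv,\qquad0<p<1.\tag{3}$$

This function is nondecreasing, and it is finite because $S_T\nu-F_0\in L^1$.

**Output.** For view $d$, return $\nu^{T(\sigma_d')}$ for each fitted source distribution $\nu$ of that view.

For the shared sources, measure the visible non-Gaussianity of a standardized scalar $u$ by

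$$a(u,\sigma)=\rho\Big(\frac{u+\sigma g}{\sqrt{1+\sigma^2}},\,g\Big).$$

If $\max_ja(s'_{0j},\sigma_0')\le\Lambda\tau$, return $c'$ copies of $\gamma$. Otherwise return $\nu^{T(\sigma_0')}$ for each fitted shared distribution $\nu$. The first branch covers the two-view case in which the noise levels cannot be learned.

## 6 Related Work

Richard et al. [2020, 2021] study multi-view ICA with noise on the sources and all sources shared. The later paper identifies view-specific noise from three views. Pandeva and Forré [2023] add individual sources. Independent vector analysis allows dependence across views and gives conditions for identifying the mixing matrices [Anderson et al., 2014]. Our calibration of the noise adapts two classical ideas: the three-indicator rule of factor analysis [Anderson and Rubin, 1956], and identification from two measurements of a non-Gaussian variable [Reiersøl, 1950].

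Quantitative results for ICA usually concern the mixing matrix. Auddy and Yuan [2023] obtain optimal rates under a kurtosis condition, and Sokol et al. [2014] study the loss of identifiability near the Gaussian. Samworth and Yuan [2012] prove consistency of a nonparametric likelihood estimator of the unmixing matrix and log-concave source densities in the noiseless model.

Logarithmic rates in Gaussian deconvolution go back to Carroll and Hall [1988] and Fan [1991]. From this literature we take the idea of hiding a high-frequency perturbation under a polynomially decaying density. The closest result to Theorem 4.1 is by Dedecker and Michel [2013], who obtain the order $(\log N)^{-1/2}$ in Wasserstein distance, with known noise and no unknown mixing. Sharp constants are known for density estimation over smoothness classes [Efromovich, 1997; Butucea and Tsybakov, 2008]. We are not aware of an earlier determination of the $W_1$ constant, even for one source with known noise. Unknown noise is treated by Matias [2002] and, with repeated measurements, by Delaigle et al. [2008].

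The upper bound uses three existing tools: the extremal function of Krein and Sz.-Nagy [see Vaaler, 1985], monotone rearrangement [Chernozhukov et al., 2009], and a Fourier metric that contracts under normalized sums [Gabetta et al., 1995].

## 7 Discussion

Over the classes studied here, the distributional identifiability of ShIndICA gives only a logarithmic rate, and only the shared sources gain in accuracy from views beyond the third. Unknown mixing has no first-order cost. Neither does dependence across views, subject to the gap $\eta$ that separates shared from individual sources.

The results are worst-case and asymptotic, with fixed dimensions. They do not exclude faster rates for parametric source families, and we do not claim that the fitting step is computationally efficient. Theorem 4.2 determines the order of the critical non-Gaussianity, but its exact constant remains open.

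## Appendix A: Identifiability Results

Throughout the appendices, $C$ and the constants in $O(\cdot)$ depend only on fixed parameters, never on $N$.

**Theorem A.1** (Darmois–Skitovich; see Comon [1994]). *Let $y$ have independent, standardized, non-Gaussian components. If $Q$ is orthogonal and $Qy$ has independent components, then $Q$ is a signed permutation matrix.*

For two models, put $B_d=A_d'^{-1}A_d$, $B=\operatorname{diag}(B_d)$ and $\lambda_d=\sqrt{(1+\sigma_d'^2)/(1+\sigma_d^2)}$.

**Lemma A.2.** *Let both models satisfy Assumptions 1–3 with bounded noise levels, and suppose $\|\operatorname{Cov}(Bz)-\operatorname{Cov}(z')\|\le\beta$ for a small $\beta\ge0$.*

1. *There are orthogonal $Q_d$ with $B_d=\lambda_dQ_d+O(\beta)$, and $\lambda_d\lambda_l=1+O(\beta)$ for $d\ne l$.*
2. *If both models lie in $\mathcal M_\eta$, then $c=c'$, and there is one orthogonal $U\in\mathbb R^{c\times c}$ such that the first $c$ rows of every $Q_d$ equal $(U,0)+O(\beta)$.*

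*Proof.* The diagonal covariance blocks give $B_dB_d^\top=\lambda_d^2I+O(\beta)$. Take $Q_d$ to be the orthogonal polar factor of $B_d$.

The off-diagonal blocks of $\operatorname{Cov}(z)$ are $G_{dl}=\operatorname{diag}(I_c,K_{dl})$, where $K_{dl}=\operatorname{Cov}(s_d,s_l)$. By Cauchy–Schwarz and $c\ge1$, we have $\|G_{dl}\|=1$. Taking norms in

$$\lambda_d\lambda_lQ_dG_{dl}Q_l^\top=G_{dl}'+O(\beta)$$

proves part 1. It also gives $Q_dG_{dl}=G'_{dl}Q_l+O(\beta)$.

Write the first $c'$ rows of $Q_d$ as $(U_d,V_d)$, where $U_d$ has $c$ columns. The last identity gives

$$U_l=U_d+O(\beta),\qquad V_l=V_dK_{dl}+O(\beta).$$

Since $\|K_{dl}\|\le1-\eta$, we get $\max_d\|V_d\|=O(\beta)$. Hence $U_1U_1^\top=I_{c'}+O(\beta)$, so $c'\le c$. The same argument with $Q_d^\top$ gives $c\le c'$. Take $U$ to be the polar factor of $U_1$. ∎

### A.1 Proof of Theorem 3.1

Apply Lemma A.2 with $\beta=0$. Jointly over the views, $(z_d')\sim(\lambda_dQ_dz_d)$, and $\lambda_d\lambda_l=1$. Dividing characteristic functions shows that a non-Gaussian source plus independent Gaussian noise is non-Gaussian. By Theorem A.1, each $Q_d$ is a signed permutation.

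Fix $d\ne l$ and let $u$ be the first shared source. After a choice of signs, one coordinate of $z_d'$ and one of $z_l'$ are jointly distributed as

$$\big(\lambda_d(u+\epsilon_{d1}),\ \lambda_l(u+\epsilon_{l1})\big).$$

Their covariance is $\lambda_d\lambda_l=1$. The two standardized primed sources underlying them are therefore equal almost surely, so the difference of the two coordinates is Gaussian.

This difference is also distributed as $(\lambda_d-\lambda_l)u$ plus an independent Gaussian. Hence $\lambda_d=\lambda_l=1$, which gives $\sigma_d=\sigma_d'$ and $B_d=Q_d$. Dividing the joint characteristic function by that of the noise gives the last claim. ∎

## Appendix B: Lower Bounds

Suppose all sources are independent, and change one source distribution from $\mu$ to $\nu$. The law of the sample then changes in total variation by at most

$$\operatorname{TV}\big((\mu*n_\sigma)^{\otimes N},(\nu*n_\sigma)^{\otimes N}\big).\tag{4}$$

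Here $\sigma=\sigma_d$ for an individual source of view $d$, and $\sigma=\sigma_0$ for a shared source. Indeed, an observation is a function of this one noisy source and of independent variables whose laws have not changed. For a shared source this follows from (2).

We also use the two-point bound. If two targets are at distance $\ell$ and their sample laws are at total variation $o(1)$, every estimator has expected error at least $(1-o(1))\ell/2$ under one of the two laws.

### B.1 Lower Bounds in Theorem 4.1(1) and (2)

Fix any mixing matrices and noise levels. Take $c=1$, and give all sources but one the Rademacher distribution. The exceptional source is the shared one for part 1, and an individual source of view $d$ for part 2. Let $\sigma$ be its noise level in (4).

Let $u$ be any standardized variable with sixth moment below $M$. Let $\xi$ be independent of $u$, with density proportional to $(\sin v/v)^8$. Then $\xi$ has six finite moments and a compactly supported characteristic function.

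Let $f$ be the density of $u+\alpha\xi$ after standardization. For a small fixed $\alpha>0$, it is as close as desired to the law of $u$ in $W_1$, and its sixth moment is below $M$. Moreover, $\phi_f$ is $C^6$ and supported in some $[-b,b]$. The tail of $\xi$ gives

$$(f*n_\sigma)(v)\ge C^{-1}(1+v^8)^{-1}.\tag{5}$$

Fix $\zeta>0$, and put $\omega=(1+\zeta)\sqrt{\log N}/\sigma$ and $h=2\pi/\omega$. Define

$$\mu_+=h\sum_{v\in h\mathbb Z}f(v)\,\delta_v,\qquad\mu_-=h\sum_{v\in h(\mathbb Z+1/2)}f(v)\,\delta_v.$$

Poisson summation gives

$$\phi_{\mu_\pm}(t)=\sum_{m\in\mathbb Z}(\pm1)^m\phi_f(t+m\omega).$$

For $\omega>2b$, both functions equal $\phi_f$ near zero. Thus $\mu_\pm$ are probability distributions with the same first six moments as $f$. They are discrete, hence non-Gaussian, and they converge to $f$ in $W_1$.

Let $\Delta=(\mu_\pm-f)*n_\sigma$. Its Fourier transform is $e^{-\sigma^2t^2/2}$ times a function that vanishes for $|t|<\omega-b$ and has uniformly bounded derivatives up to order four. By (5) and Plancherel's identity,

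$$\chi^2(\mu_\pm*n_\sigma\,\|\,f*n_\sigma)\le C\int(1+v^8)\Delta(v)^2\,dv\le C\int_{\omega-b}^\infty t^8e^{-\sigma^2t^2}\,dt=o(1/N).$$

So (4) tends to zero for the pair $\mu_+,\mu_-$.

The two lattices are symmetric and at distance $h/2$ from each other, so $W_1(\mu_+,\pm\mu_-)\ge h/2$. Both distributions stay a fixed distance from the Rademacher distribution. For large $N$, the two lists are therefore at distance at least $h/2$. Every estimator has worst-case error at least

$$(1-o(1))\frac h4=(1-o(1))\frac{\pi\sigma}{2(1+\zeta)\sqrt{\log N}}.$$

Letting $\zeta\downarrow0$ finishes the proof. ∎

### B.2 A Lattice Source That Looks Gaussian

**Lemma B.1.** *For each $\sigma>0$ there are $r_0>0$ and standardized distributions $\nu_N\to\gamma$ such that, for large $N$, the sixth moment of $\nu_N$ is below $M$ and*

$$W_1(\nu_N,\gamma)\ge r_0/\sqrt{\log N},\qquad\operatorname{TV}(\nu_N*n_\sigma,\gamma*n_\sigma)=O(N^{-2}).$$

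*Proof.* Put $b^2=\sigma^2/(1+\sigma^2)$, $\omega=2\sqrt{\log N}/b$ and $h=2\pi/\omega$. Let $\nu^\circ$ have weights proportional to $n_1(v)$ on $h\mathbb Z$. By Poisson summation, uniformly in $y$,

$$h\sum_{v\in h\mathbb Z}n_b(v-y)=1+O(e^{-b^2\omega^2/2})=1+O(N^{-2}).$$

Likewise, $h\sum_{v\in h\mathbb Z}v^jn_1(v)$ differs from the $j$th Gaussian moment by $O(\omega^6e^{-\omega^2/2})=O(N^{-2})$ for $0\le j\le6$. The identity

$$n_1(v)\,n_\sigma(y-v)=n_{\sqrt{1+\sigma^2}}(y)\;n_b\Big(v-\frac y{1+\sigma^2}\Big)$$

now gives the total variation bound for $\nu^\circ$.

Let $\nu_N$ be $\nu^\circ$ rescaled to unit variance. This moves it by $O(N^{-2})$ in $W_1$, and hence by $O(N^{-2})$ in total variation after convolution with $n_\sigma$. Finally, $W_1(\nu_N,\gamma)$ is at least the mean distance from a standard Gaussian to the support of $\nu_N$, which is $(1+o(1))h/4$. ∎

By (4), replacing a Gaussian shared source by $\nu_N$, constructed for $\sigma=\sigma_0$, changes the sample law by $O(1/N)$.

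### B.3 Proof of Theorem 4.1(3)

Take $c=1$ and $A_d=(1+\sigma_d^2)^{-1/2}I$. Compare the noise levels $(\sigma_+,\sigma_-)$ and $(\sigma_-,\sigma_+)$.

Let $u$ be Rademacher. In each model, the individual sources of the noisier view are distributed as $u$. Those of the other view are distributed as

$$\alpha u+\sqrt{1-\alpha^2}\,g,\qquad\alpha^2=\frac{1+\sigma_-^2}{1+\sigma_+^2}.$$

These sources are standardized and non-Gaussian, with sixth moments at most 15. In both models, every individual coordinate of $x$ has the law of $(u+\sigma_+g)/\sqrt{1+\sigma_+^2}$.

If the shared source were Gaussian, the two shared coordinates would also have the same joint law in both models. Give it the distribution $\nu_N$ instead. Both models then lie in $\mathcal M^{\rm ind}$, and their sample laws are at total variation $O(1/N)$.

In either view, one list contains the Rademacher distribution, while every member of the other list stays a fixed distance from it. The noise levels also differ by a fixed amount. The two-point bound gives both claims. ∎

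### B.4 Proof of Theorem 4.2(1)

Take $c=2$, fixed noise levels, and Rademacher individual sources. Compare $A_d=I$ for all $d$ with $A_d=\operatorname{diag}(J,I)$ for all $d$, where $J$ is the rotation by $\pi/4$.

With Gaussian shared sources, the two data distributions coincide. With both shared sources distributed as $\nu_N$, the sample laws differ by $O(1/N)$, and the models lie in $\mathcal M^{\rm ind}(r_0/\sqrt{\log N})$. Since $\operatorname{diag}(J,I)$ is not a signed permutation, no estimator is consistent for both. ∎

## Appendix C: Upper Bounds

### C.1 Smoothing

**Theorem C.1** (Krein, Sz.-Nagy; see Vaaler [1985]). *There is an odd real function $\kappa\in L^1(\mathbb R)$ with*

$$\|\kappa\|_1=\frac\pi2,\qquad\hat\kappa(t):=\int e^{-itv}\kappa(v)\,dv=-\frac1{it}\quad\text{for }|t|\ge1.$$

Here $2\kappa$ is the error of the best $L^1$ approximation to the sign function by an entire function of exponential type one.

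**Lemma C.2.** *As $T\to\infty$, uniformly over standardized $\mu,\nu$ with $|\phi_\mu-\phi_\nu|\le T^{-10}$ on $[-T,T]$,*

$$W_1(\mu,\nu^T)\le(\pi/2+o(1))/T.$$

*If $\nu=\gamma$, the same bound holds for $W_1(\mu,\gamma)$.*

*Proof.* By definition, $\|S_T\mu-F_\mu\|_1\le\pi/(2T)$. We show that $\|S_T\mu-S_T\nu\|_1=o(1/T)$.

The Fourier transform of $S_T\mu-S_T\nu$ is

$$\big(\phi_\mu(-t)-\phi_\nu(-t)\big)\Big(\frac1{it}+\frac1T\hat\kappa(t/T)\Big).$$

It vanishes for $|t|\ge T$. For $|t|<T$ we have $|\phi_\mu-\phi_\nu|\le\min(t^2,T^{-10})\le T^{-5}|t|$, so the transform is bounded by $3T^{-5}$. Hence $|S_T\mu-S_T\nu|\le T^{-4}$ almost everywhere, and the region $|v|\le T^2$ contributes at most $2T^{-2}$.

For the remaining region, Chebyshev's inequality gives

$$\int_{|v|>T^2}|S_T\mu-F_0|\le T^{-2}+\frac1T\int_{|v|>T^3/2}|\kappa|+\frac{2\pi}{T^5}=o(1/T),$$

and the same holds for $\nu$. Thus $\|S_T\nu-F_\mu\|_1\le(\pi/2+o(1))/T$.

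Formula (3), with $F_\mu$ in place of $S_T\nu$, gives the quantile function of $\mu$. Since $W_1$ is the $L^1$ distance between quantile functions,

$$W_1(\mu,\nu^T)\le\int_0^1\!\!\int\big|1\{S_T\nu(v)>p\}-1\{F_\mu(v)>p\}\big|\,dv\,dp\le\|S_T\nu-F_\mu\|_1.$$

For the last claim, $T\|S_T\gamma-F_\gamma\|_1=\|n_1*(T\kappa(T\cdot))\|_1\to0$, because $\int\kappa=0$. ∎

We record one consequence. For $|t|\le T=T(\sigma)$, dividing by the characteristic function of the noise gives

$$|\phi_u(t)-e^{-t^2/2}|\le C\,a(u,\sigma)\,T^3/(\Lambda^2\tau).$$

Since $\Lambda$ grows faster than every power of $T$, Lemma C.2 yields, uniformly for $\sigma$ in compact subsets of $(0,\infty)$,

$$a(u,\sigma)\le C\Lambda\tau\quad\Longrightarrow\quad W_1(\operatorname{law}(u),\gamma)\le\Big(\frac\pi2+o(1)\Big)\frac\sigma{\sqrt{\log N}}.\tag{6}$$

### C.2 Stability without a Non-Gaussianity Condition

The definition of $\rho$ and the bound $|\psi'(v)|\le v^2/2$ give three properties.

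- **(P1)** $\rho(By,By')\le\max(\|B\|^2,\|B\|^3)\,\rho(y,y')$ for every matrix $B$.
- **(P2)** For jointly defined $y,y'$ with bounded third moments, $\rho(y,y')\le C(\mathbb E|y-y'|^3)^{1/3}$.
- **(P3)** For centered $y,y'$ with equal covariance, $\rho(y,y')=\sup_{t\neq0}|\phi_y(t)-\phi_{y'}(t)|/|t|^3$.

**Lemma C.3.** *Let $u,u'\in\mathbb R^k$ each have independent standardized components with finite third moments. Gaussian components are allowed. For bounded $\sigma,\sigma'\ge0$, put*

$$y=\frac{u+\sigma g}{\sqrt{1+\sigma^2}},\qquad y'=\frac{u'+\sigma'g}{\sqrt{1+\sigma'^2}},\qquad a_j=a(u_j,\sigma),\qquad a_i'=a(u_i',\sigma').$$

*Suppose $Q$ is orthogonal and $\rho(Qy,y')\le\beta$. Then:*

1. *$a_i'\le\beta+\sum_j|Q_{ij}|^3a_j$ and $a_j\le\beta+\sum_i|Q_{ij}|^3a_i'$.*
2. *$(1-\max_i|Q_{ij}|)\,a_j\le2k\beta$ and $(1-\max_j|Q_{ij}|)\,a_i'\le2k\beta$.*
3. *There are a bijection $i\leftrightarrow j$ and signs such that, for all $t$,*
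$$|\phi_{u_j}(\pm t)-\phi_{u_i'}(t)|\le C(1+|t|)^3\Big(|\sigma-\sigma'|+\sqrt\beta\,e^{\min(\sigma,\sigma')^2t^2/4}\Big).$$

*Proof.* By independence, the characteristic function of $(Qy)_i$ is $\prod_j\phi_{y_j}(Q_{ij}t)$. By (P3),

$$\Big|\prod_j\phi_{y_j}(Q_{ij}t)-\prod_je^{-Q_{ij}^2t^2/2}\Big|\le|t|^3\sum_j|Q_{ij}|^3a_j.$$

The triangle inequality gives the first bound of part 1. The second follows from $\rho(y,Q^\top y')\le\beta$.

Sum all $2k$ inequalities of part 1. All terms are finite, and every unit vector $v$ satisfies $\sum_i|v_i|^3\le\max_i|v_i|\le1$. This gives part 2.

For part 3, first let $\sigma=\sigma'$. Pair $i$ with $j$ whenever $Q_{ij}^2>1/2$, using the sign of $Q_{ij}$. This is a partial matching, which we complete arbitrarily. Fix $t$ and put $E=\beta e^{\sigma^2t^2/2}$. We may assume $E\le1$, since the claim is trivial otherwise.

For a pair with $Q_{ij}^2>1/2$, put $\vartheta=1-|Q_{ij}|$. If $\vartheta>0$, part 2 and division by the noise characteristic function show that both $\phi_{u_j}(\pm t)$ and $\phi_{u_i'}(t)$ lie within

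$$C|t|^3E/\vartheta\tag{7}$$

of $e^{-t^2/2}$.

On the other hand, the hypothesis gives $|\phi_{u_i'}(t)-\prod_l\phi_{u_l}(Q_{il}t)|\le C|t|^3E$. Since the sources are standardized,

$$\Big|\prod_l\phi_{u_l}(Q_{il}t)-\phi_{u_j}(\pm t)\Big|\le\vartheta|t|+\sum_{l\ne j}\frac{Q_{il}^2t^2}2\le\vartheta(|t|+t^2).\tag{8}$$

Use (7) if $\vartheta>\sqrt E$ and (8) otherwise. For the remaining pairs, all entries of the row and column have modulus at most $1/\sqrt2$, so (7) holds with $\vartheta=1-1/\sqrt2$.

If $\sigma>\sigma'$, put $\alpha^2=(1+\sigma'^2)/(1+\sigma^2)$ and $\tilde u=\alpha u+\sqrt{1-\alpha^2}\,\tilde g$, with a further independent standard Gaussian $\tilde g$. Then $y\sim(\tilde u+\sigma'g)/\sqrt{1+\sigma'^2}$, and

$$|\phi_{\tilde u_j}(t)-\phi_{u_j}(t)|\le C|\sigma-\sigma'|(1+|t|)^2.$$

Apply the equal-noise case to $\tilde u$. The case $\sigma<\sigma'$ is symmetric. ∎

### C.3 Sampling Error

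**Lemma C.4.** *Let $\hat z=A^{-1}\hat x$. Uniformly over $\mathcal M$, we have $\rho(\hat z,z)\le\tau/2$ with probability $1-O(\log^{-2}N)$.*

*Proof.* We have $\mathbb E|z|^6\le C$, so Chebyshev's inequality handles the second moments. For $t=r\theta$ with $|\theta|=1$, write

$$f_t(z)=\frac{\psi(t^\top z)}{|t|^3}=-\frac i2(\theta^\top z)^3\int_0^1(1-v)^2e^{ivr\theta^\top z}\,dv.$$

Then $|f_t(z)|\le\min(|z|^3,|z|^2/|t|)$.

For $|t|>N$, we have $|f_t(z)|\le|z|^2/N$. For every $t$, the contribution of $|z|>N^{1/6}$ is dominated by $|z|^31\{|z|>N^{1/6}\}$, whose mean is $O(N^{-1/2})$. By Markov's inequality, each of these contributes at most $\tau/10$, except with probability $O(\log^{-2}N)$.

On $|z|\le N^{1/6}$, the summands are bounded by $\sqrt N$ and have bounded variance. Bernstein's inequality bounds the probability of a deviation $\tau/10$ by $Ce^{-(\log N)^2/C}$ for each $t$. For $0\le r\le N$, the truncated function is Lipschitz in $(r,\theta)$ with a constant polynomial in $N$. A union bound over a net of polynomial size finishes the proof. ∎

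We now work on this event. Its complement adds $O(\log^{-2}N)$ to the risk, which is negligible.

The true model fits with room to spare. By (P2), some member of the countable subset fits as well. For the selected model, $\rho(B\hat z,z')\le\tau$. Since $\operatorname{Cov}(z)\succeq\sigma_-^2I$, comparing second moments gives $\|B\|\le C$. By (P1),

$$\rho(Bz,z')=O(\tau).\tag{9}$$

In particular, Lemma A.2 applies with $\beta=O(\tau)$.

### C.4 Upper Bound in Theorem 4.1(2)

For three distinct views $d,l,m$,

$$\lambda_d^2=\frac{(\lambda_d\lambda_l)(\lambda_d\lambda_m)}{\lambda_l\lambda_m}=1+O(\tau).$$

For two views with equal noise, $\lambda_1=\lambda_2$ gives the same conclusion. Hence $\sigma_d'=\sigma_d+O(\tau)$.

By (9), Lemma A.2, (P1) and (P2),

$$\rho\Big(\frac{Q_dz_d}{\sqrt{1+\sigma_d^2}},\ \frac{z_d'}{\sqrt{1+\sigma_d'^2}}\Big)=O(\tau).\tag{10}$$

Let $T=T(\sigma_d')$. Lemma C.3(3) matches the true and fitted sources so that their characteristic functions differ by at most $CT^3/\Lambda\le T^{-10}$ on $[-T,T]$. Lemma C.2 bounds the loss by $(\pi/2+o(1))\sigma_d/\sqrt{\log N}$. ∎

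### C.5 Upper Bound in Theorem 4.1(1)

By Lemma A.2, $c'=c$. Put $\Sigma=\mathbf 1\mathbf 1^\top+\operatorname{diag}(\sigma_d^2)\in\mathbb R^{D\times D}$. Since $\Sigma w=(1+\sigma_0^2)\mathbf 1$, there is a matrix $H$ with $H\Sigma H^\top=I$ whose first row is $w^\top/\sqrt{1+\sigma_0^2}$ and whose other rows each sum to zero. Both $H$ and $H^{-1}$ are bounded, and $H^{-1}e_1=\sqrt{1+\sigma_0^2}\,\mathbf 1$.

The vector

$$y=(H\otimes I_c)(z_{1,0},\dots,z_{D,0})$$

has independent standardized components. The first $c$ are $(s_0+\sigma_0g)/\sqrt{1+\sigma_0^2}$ and the others are Gaussian. Define $H'$ and $y'$ in the same way for the fitted model.

By (9) and Lemma A.2(2),

$$\rho\big((\tilde\Gamma\otimes U)y,\ y'\big)=O(\tau),\qquad\tilde\Gamma=H'\operatorname{diag}(\lambda_d)H^{-1}.$$

Comparing covariances shows that $\tilde\Gamma$ is within $O(\tau)$ of an orthogonal matrix $\Gamma$. By (P2), we may replace $\tilde\Gamma$ by $\Gamma$.

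Put $a=\max_ja(s_{0j},\sigma_0)$ and $a'=\max_ja(s'_{0j},\sigma_0')$. The Gaussian components contribute nothing in Lemma C.3(1), so

$$a'\le C\tau+|\Gamma_{11}|^3a,\qquad a\le C\tau+|\Gamma_{11}|^3a'.\tag{11}$$

*Case 1: $a'\le\Lambda\tau$.* Then $a\le C\Lambda\tau$. The estimator returns copies of $\gamma$, and (6) gives the required bound with the true $\sigma_0$.

*Case 2: $a'>\Lambda\tau$.* By (11), $(1-\Gamma_{11}^6)a'\le C\tau$. Hence $1-\Gamma_{11}^2=O(1/\Lambda)$ and $\Gamma e_1=\pm e_1+O(\Lambda^{-1/2})$. Applying $H'^{-1}$ gives

$$\sqrt{1+\sigma_0^2}\,(\lambda_1,\dots,\lambda_D)^\top=\pm\sqrt{1+\sigma_0'^2}\,\mathbf 1+O(\Lambda^{-1/2}).$$

The sign must be positive, and all $\lambda_d$ agree up to $O(\Lambda^{-1/2})$. Since $\lambda_1\lambda_2=1+O(\tau)$,

$$\lambda_d=1+O(\Lambda^{-1/2})\ \text{ for all }d,\qquad\sigma_0'=\sigma_0+O(\Lambda^{-1/2}).\tag{12}$$

The first $c$ coordinates of $(\Gamma\otimes U)y$ are distributed as

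$$U\,\frac{s_0+\sigma_*g}{\sqrt{1+\sigma_*^2}},\qquad1+\sigma_*^2=\frac{1+\sigma_0^2}{\Gamma_{11}^2}.$$

Thus $\sigma_*=\sigma_0'+O(\Lambda^{-1/2})$. Apply Lemma C.3(3) to these coordinates, with noise levels $\sigma_*$ and $\sigma_0'$. For $T=T(\sigma_0')$, the matched characteristic functions differ by at most $CT^3\Lambda^{-1/2}\le T^{-10}$ on $[-T,T]$. Lemma C.2 and (12) bound the loss by $(\pi/2+o(1))\sigma_0/\sqrt{\log N}$. ∎

### C.6 Proof of Theorem 4.2(2)

Fit a model in $\mathcal M_\eta$ and return $A_d'$ and $\sigma_d'$. Since $r>\pi\sigma_+/2$ and $\sigma_0\le\sigma_+$, implication (6) rules out Case 1 for large $N$. So (12) holds, and the noise estimates are consistent.

By (6) again, every source $u$ of view $d$ has $a(u,\sigma_d)>\Lambda\tau$. Equation (10) holds for every $D\ge2$, so Lemma C.3(2) shows that each column of $Q_d$ has an entry of modulus $1-O(1/\Lambda)$. Therefore $A_d'^{-1}A_d=\lambda_dQ_d+O(\tau)$ is within $O(\Lambda^{-1/2})$ of a signed permutation matrix. ∎

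## References

M. Anderson, G.-S. Fu, R. Phlypo and T. Adalı. Independent vector analysis: identification conditions and performance bounds. *IEEE Transactions on Signal Processing* 62, 2014.

T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Third Berkeley Symposium*, vol. 5, 1956.

A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.

C. Butucea and A. Tsybakov. Sharp optimality in density deconvolution with dominating bias. *Theory of Probability and Its Applications* 52, 2008.

R. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* 83, 1988.

V. Chernozhukov, I. Fernández-Val and A. Galichon. Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96, 2009.

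P. Comon. Independent component analysis, a new concept? *Signal Processing* 36, 1994.

M. Davies. Identifiability issues in noisy ICA. *IEEE Signal Processing Letters* 11, 2004.

J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *Journal of Multivariate Analysis* 122, 2013.

A. Delaigle, P. Hall and A. Meister. On deconvolution with repeated measurements. *Annals of Statistics* 36, 2008.

S. Efromovich. Density estimation for the case of supersmooth measurement error. *Journal of the American Statistical Association* 92, 1997.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19, 1991.

E. Gabetta, G. Toscani and B. Wennberg. Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation. *Journal of Statistical Physics* 81, 1995.

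C. Matias. Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics* 6, 2002.

T. Pandeva and P. Forré. Multi-view independent component analysis with shared and individual sources. *UAI*, 2023. arXiv:2210.02083.

O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 1950.

H. Richard et al. Modeling shared responses in neuroimaging studies through MultiView ICA. *NeurIPS*, 2020.

H. Richard et al. Shared independent component analysis for multi-subject neuroimaging. *NeurIPS*, 2021.

R. Samworth and M. Yuan. Independent component analysis via nonparametric maximum likelihood estimation. *Annals of Statistics* 40, 2012.

A. Sokol, M. Maathuis and B. Falkeborg. Quantifying identifiability in independent component analysis. *Electronic Journal of Statistics* 8, 2014.

J. Vaaler. Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society* 12, 1985.
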